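# Dual Purpose Learning with Separately Trained Components: The Exact Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a pipeline of several models either answers a query or sends it to a human reviewer, and that reviewed queries are its only source of labels. Each model can be fitted on its own, but no procedure is available for fitting them together. We determine how well such a pipeline can be learned. For every wiring of finite-valued components, every loss and every review budget, the best guarantee attainable from separate empirical risk minimization oracles is the value of an explicit finite-dimensional program. Polynomially many oracle calls attain this value, and exponentially many are needed to improve on it. The program shows that matching a predictor–requester pair takes exactly twice its request rate, that matching a unanimous committee of $k$ models takes exactly $k-1$ times its request rate, and that no finite factor suffices for a router. For the pair, we also give an online algorithm that respects its budget in every round and approaches the frontier at the optimal rate, up to a logarithmic factor.

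## 1 Introduction

This paper concerns automated systems that may hand a limited fraction of their inputs to an expert. In the *dual purpose* framework of Amin, DeSalvo and Rostamizadeh [2021], each such request both supplies a training label and relieves the system of a prediction.

Think of a marketplace that screens listings for fraud. One model classifies each listing, and another decides whether an analyst should see it instead. The right classifier depends on which listings the analysts take, and the right listings to send depend on where the classifier fails. Yet the operator typically has one training routine for each model and none for the pair.

This difficulty separates the theory of Amin et al. from their practical method. Their algorithm DPL-IWAL competes with the best predictor–requester pair $(h,r)\in\mathcal H\times\mathcal R$, but it optimizes over a version space of pairs. Their efficient algorithm, DPL-Simplified, fits $h$ and $r$ separately and has no guarantee. We ask for the best guarantee that *any* algorithm can obtain from separate training routines, for the pair and for every other architecture.

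Our first main result answers this question exactly. Suppose some choice of components has loss $e$ and request rate $\rho$, and the learner may request at rate $b$. We define a *frontier* $\Phi(e,\rho,b)$ that depends only on the wiring and the loss. In the worst case, no learner improves on $\Phi$ with subexponentially many calls to the training routines, even if it sees every label (Theorem 1). Conversely, one algorithm approaches $\Phi$ with polynomially many calls, for all classes and distributions, without knowing $e$ or $\rho$ (Theorem 3).

The frontier can often be computed by hand. For the pair under misclassification loss, with $0<\rho<\frac12$ and $e+\rho\le\frac12$,

$$
\Phi(e,\rho,b)=\begin{cases}e+\rho-b/2,& b\le2\rho,\\[2pt] e\,\dfrac{1-b}{1-2\rho},& b\ge2\rho.\end{cases}\tag{1}
$$

Section 6 treats other architectures.

Our second main result is that, for the pair, the frontier can be reached while the system is running. Our algorithm DPL-Trim requests with probability at most $b$ in every round. For classes of dimension $d$, its excess error in round $t$ is $\tilde O(\sqrt{d/(bt)})$ (Theorem 4). It needs no disagreement coefficient, noise condition or additional training budget. The rate is optimal at the critical budget $b=2\rho$ (Theorem 2). DPL-Trim combines a learned requester with a measure of the predictor's uncertainty, as does the mixture heuristic that performed best in the experiments of Amin et al.

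### 1.1 Related Work

Prediction with a reject option goes back to Chow [1970], and Cortes et al. [2016] formulated it over two function classes. With labels available only on abstention, Amin et al. [2021] obtain excess conditional loss $\tilde O(1/\sqrt t)$ at asymptotic request rate $\tilde O(\rho+\theta\eta)$. Here $\theta$ is a disagreement coefficient and $\eta$ is the optimal conditional loss. Gangrade et al. [2021] study the same feedback against error-free competitors. Both works operate on the full class of selective classifiers.

In learning to defer, Charusaie et al. [2022] bound the gap between joint training and one particular two-stage procedure. Mozannar et al. [2023] prove that finding a good pair of halfspaces is NP-hard. They also give an integer program based on the linearization $(\mathbf 1[h\ne y]-r)_+$, which we use. In multi-group learning, Okoroafor [2026] shows that separate oracles cannot efficiently implement a joint oracle unless P = NP, and notes that this does not rule out learning with them. Our lower bounds apply to all learners, including improper and randomized ones. They are black-box bounds in the spirit of Hazan and Koren [2016].

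We borrow several ideas. Our convex relaxation is the basic linear program of valued constraint satisfaction [Thapper and Živný, 2012], and its optimality is analogous to Raghavendra's [2008] theorem on semidefinite relaxations. The conditional independence that defines $\Phi$ is the property delivered by multicalibration [Hébert-Johnson et al., 2018, Gopalan et al., 2022]. Abstaining where good classifiers disagree appears in Freund et al. [2004] and Puchkin and Zhivotovskiy [2021]. The barrier and sparsification arguments behind DPL-Trim adapt contextual bandit techniques of Dudík et al. [2011] and Agarwal et al. [2014]. We also use offset symmetrization [Liang et al., 2015].

## 2 Setting and Preliminaries

A *system* $S$ consists of a finite label set $\mathcal Y$, a finite prediction set $\mathcal B$, a loss $L:\mathcal B\times\mathcal Y\to[0,1]$, finite sets $A_1,\dots,A_k$, and a *wiring*

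$$\phi:A_1\times\dots\times A_k\to\mathcal B\cup\{\bot\}.$$

The symbol $\bot$ denotes a request, and we set $L(\bot,y)=0$.

An *instance* consists of a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ and classes $\mathcal H_i\subset A_i^{\mathcal X}$. It has *dimension at most* $d\ge1$ if each class has at most $(n+1)^d$ restrictions to any $n$ points. This covers binary classes of VC-dimension at most $d$ and all classes of size at most $2^d$. We make the usual measurability assumptions.

A *rule* is a randomized map $\pi:\mathcal X\to\mathcal B\cup\{\bot\}$. We write

$$\mathrm{loss}(\pi)=\mathbb E\,L(\pi(x),y),\qquad \mathrm{req}(\pi)=\mathbb P[\pi(x)=\bot].$$

The conditional loss of Amin et al. is $\mathrm{loss}/(1-\mathrm{req})$. A tuple $\mathbf h\in\prod_i\mathcal H_i$ is identified with the rule $\phi(h_1(x),\dots,h_k(x))$.

The *pair system* has misclassification loss on two or more labels, a predictor $h\in\mathcal H$, and a requester $r\in\mathcal R\subset\{0,1\}^{\mathcal X}$. It requests if $r(x)=1$ and otherwise predicts $h(x)$. We define

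$$\eta_\rho=\inf\big\{\mathbb P[h(x)\ne y\mid r(x)=0]:\ h\in\mathcal H,\ r\in\mathcal R,\ \mathbb E\,r(x)\le\rho\big\}.$$

In each round, $(x_t,y_t)\sim\mathcal D$ is drawn independently. The learner sees $x_t$ and either predicts or requests, and it sees $y_t$ only after a request. It accesses the classes only through *separate oracles*. Given points $x_j$ and cost functions $f_j:A_i\to\mathbb R$, oracle $i$ returns a minimizer of $\sum_jf_j(h(x_j))$ over $\mathcal H_i$.

**Definition 1.** A *blind law* is a joint distribution $\nu$ of $(a_1,\dots,a_k,y,c)$, with a finite-valued *context* $c$, under which each single $a_i\in A_i$ is independent of $y$ given $c$. It is *simple* if $c$ is constant. Set

$$\mathrm{loss}(\nu)=\mathbb E\,L(\phi(a),y),\qquad \mathrm{req}(\nu)=\mathbb P[\phi(a)=\bot].$$

Let $\mathrm{Chow}_b(\nu)$ be the least loss of a rule that sees only $c$ and requests with probability at most $b$. The *frontier* of $S$ is

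$$\Phi(e,\rho,b)=\sup\{\mathrm{Chow}_b(\nu):\ \nu\text{ blind},\ \mathrm{loss}(\nu)\le e,\ \mathrm{req}(\nu)\le\rho\}.$$

We call $(e,\rho)$ *feasible* if this set is nonempty. The loss and request rate of any tuple are feasible, since one may take $c=(a,y)$. Let $V_c=\min_{o\in\mathcal B}\mathbb E[L(o,y)\mid c]$, written $V(\nu)$ for a simple law.

**Proposition 1.** *We have $\mathrm{Chow}_b(\nu)=\max_{\gamma\in[0,1]}\{\mathbb E\min(V_c,\gamma)-\gamma b\}$. Hence $\mathrm{Chow}_b$ and $\Phi$ are $1$-Lipschitz in $b$. For feasible $(e,\rho)$, the supremum defining $\Phi$ is attained with at most four contexts, and $\Phi(e+\epsilon,\rho+\epsilon,b)\to\Phi(e,\rho,b)$ as $\epsilon\downarrow0$.*

## 3 Lower Bound

Under a blind law, the components may determine the label together, although none is informative alone. We draw one function per component from such a law and hide each among exponentially many decoys. An oracle for one class cannot distinguish its useful member from the decoys, so the learner is left with only the context.

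Our lower bounds hold even for stronger oracles. A call may specify *any* real objective on functions $\mathcal X\to A_i$, and it receives the complete table of a minimizer in $\mathcal H_i$, with ties broken lexicographically. Probabilities in this section include the draw of the instance, so the bounds imply worst-case bounds.

**Theorem 1.** *Fix a system, a feasible $(e,\rho)$, a budget $b\in[0,1]$, and integers $d,T\ge1$. There is a random instance with $|\mathcal H_i|\le2^d$ that always contains a tuple with loss at most $e$ and request rate at most $\rho$, and has the following property. Suppose a learner sees $T$ fully labeled examples, makes at most $2^{d/2}$ oracle calls in total, and requests on a fresh example with probability at most $b$. Then its expected loss on that example is at least*

$$\Phi(e,\rho,b)-2(k+1)2^{-d/2}.$$

The obstacle is computational: exhaustive search over tuples approaches loss $e$ with budget $\rho$. The next theorem limits the speed of convergence for the pair.

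**Theorem 2.** *Let $d,t\ge1$ be integers and $2^{1-d/2}\le\rho\le\frac14$. There is a random binary instance of the pair system, of dimension at most $2d$, with the following property. Every dual purpose learner that makes at most $2^{d/2}$ oracle calls and requests with probability at most $2\rho$ in each round satisfies*

$$\mathbb P[\text{mistake in round }t]\ge(1-\rho)\eta_\rho+\frac1{40}\min\Big\{1,\sqrt{\frac d{\rho t}}\Big\}-3\cdot2^{-d/2}.$$

Appendix A proves Proposition 1 and both theorems.

## 4 Dual Purpose Labeling Algorithms

Both algorithms replace each class by its *ensembles*, that is, its finite mixtures. An ensemble $u_i$ gives a distribution $u_i(x)$ on $A_i$. A linear objective in $(u_1,\dots,u_k)$ is minimized by one call to each oracle, so the Frank–Wolfe method can minimize smooth convex objectives.

**General systems.** For $\alpha,\beta\ge0$ and distributions $u=(u_1,\dots,u_k)$ on the sets $A_i$, define

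$$\Lambda_{\alpha,\beta}(u,y)=\min_{\mu}\ \mathbb E_{a\sim\mu}\big[\alpha L(\phi(a),y)+\beta\mathbf 1[\phi(a)=\bot]\big],$$

where $\mu$ ranges over all couplings of $u_1,\dots,u_k$. This is convex in $u$. The optimal coupling may depend on $y$, but its marginals do not, and this links the relaxation to blind laws. Let $L_\gamma$ agree with $L$ except that $L_\gamma(\bot,y)=\gamma$.

> **Algorithm 1: DPL-Envelope** (inputs $T,b,\epsilon$)
>
> 1. For $T$ rounds, request with probability $b$, and otherwise predict arbitrarily. Split the labeled examples into two halves.
> 2. For all nonnegative multiples $\alpha,\beta$ of $\epsilon$ with $\alpha+\beta\le1/\epsilon$, find ensembles $u^{\alpha,\beta}$ minimizing the first-half mean of $\Lambda_{\alpha,\beta}(u(x),y)$ to within $(\alpha+\beta)\epsilon/2$.
> 3. For each multiple $\gamma\in[0,1]$ of $\epsilon$, let $\pi_{\alpha,\beta,\gamma}(x)$ sample from a distribution $q$ on $\mathcal B\cup\{\bot\}$ that minimizes
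> $$\max_y\big\{\mathbb E_{o\sim q}L_\gamma(o,y)-\Lambda_{\alpha,\beta}(u^{\alpha,\beta}(x),y)\big\}.$$
> 4. Find the mixture of these rules minimizing $\widehat{\mathrm{loss}}+(\widehat{\mathrm{req}}-b)_+$ on the second half.
> 5. Return this mixture, keeping each request with probability $\min\{1,b/(\widehat{\mathrm{req}}+\epsilon)\}$ and replacing the other requests by arbitrary predictions.

**The pair system.** Algorithm 1 spends its training budget at random. To avoid this, the same requests must both prevent mistakes and supply useful labels.

Let $z=(u,s)$, where $u$ is an ensemble of $\mathcal H$ and $s:\mathcal X\to[0,1]$ is a finite convex combination of members of $\mathcal R\cup\{1\}$. Define

$$\mu_z(x,y)=1-u_y(x)-s(x),\qquad G(z)=\mathbb E(\mu_z)_++(\mathbb Es-b/2)_+,\qquad g(x)=1-\|u(x)\|_2^2.$$

Here $G$ is our convex objective, and $g(x)$ is the probability that two independent draws from $u$ disagree at $x$.

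Order the labels arbitrarily. To *trim $u$ at level $\sigma$*, draw $\xi$ uniformly from $(0,1)$. Request if $\min(\xi,1-\xi)<\sigma$, and otherwise predict the $\xi$-quantile of $u$.

> **Algorithm 2: DPL-Trim** (inputs $T,b,d$)
>
> Set $D=3d\log(2T+1)$, $\lambda_m=2^{-m}$ and $n_m=4^m\lceil D/b\rceil$. Start with any $z_0$ and an empty list $\mathcal C$. For epochs $m=0,1,\dots$, until $T$ rounds have passed:
>
> 1. From $z_m=(u_m,s_m)$ define $\ell_m=\lambda_m+\max(s_m,g_m/2)$ and $w_m=\lambda_m+(s_m+g_m)/3$.
> 2. In each of the next $2n_m$ rounds, receive $x$, and let $\bar\ell$ be the mean of $\ell_m$ over $\mathcal C$ together with $x$. Trim $u_m(x)$ at level $\sigma=\ell_m(x)\min\{1,b/(2\bar\ell)\}$. Using the same $\xi$, record
> $$W=\frac{2}{b\,w_m(x)}\,\mathbf 1\big[\min(\xi,1-\xi)<b\,w_m(x)/4\big].$$
> 3. Compute $z_{m+1}$ satisfying (2) from the first $n_m$ rounds of the epoch. Replace $\mathcal C$ by the inputs of the last $n_m$ rounds.

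Since $w_m\le\ell_m\le2$, we have $\sigma\ge bw_m/4$, so the label is available whenever $W\ne0$.

For step 3, let $P_n$ denote the mean over the first $n=n_m$ rounds of the epoch. Let $\psi(v)=(v+\sqrt{v^2+\omega^2})/2$, with $\omega=b\lambda_{m+1}^2$, be a smoothed positive part. Put

$$J(z)=P_n[W\psi(\mu_z)]+\psi(P_ns-b/2)-3\lambda_{m+1}P_n\log\Big(\lambda_{m+1}+\frac{s+g}3\Big).$$

We run Frank–Wolfe until

$$\nabla J(z_{m+1})\cdot(z-z_{m+1})\ge-\lambda_{m+1}\quad\text{for all }z.\tag2$$

## 5 Generalization and Label Complexity Guarantees

Our first guarantee matches Theorem 1 for every system.

**Theorem 3.** *For every system there is a constant $C_S$ such that the following holds on every instance of dimension at most $d$. Let $b\in(0,1]$, $\epsilon,\delta\in(0,\frac12)$, and*

$$T\ge C_S\,\frac{d\log(d/\epsilon)+\log(1/\delta)}{b\,\epsilon^2}.$$

*DPL-Envelope makes at most $C_S\epsilon^{-6}$ oracle calls. With probability at least $1-\delta$, it returns a rule $\pi$ with $\mathrm{req}(\pi)\le b$ such that, for every tuple $\mathbf h$,*

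$$\mathrm{loss}(\pi)\le\Phi\big(\mathrm{loss}(\mathbf h)+2\epsilon,\ \mathrm{req}(\mathbf h)+2\epsilon,\ b\big)+7\epsilon.$$

For the pair, we obtain a guarantee in every round of training.

**Theorem 4.** *On every instance of the pair system of dimension at most $d$, DPL-Trim with $b\in(0,1]$ makes $O(T^3)$ oracle calls and requests with probability at most $b$ in each round. For all $t\le T$ and $\rho\in[0,1)$,*

$$\mathbb P[\text{mistake in round }t]\le(1-\rho)\eta_\rho+\Big(\rho-\frac b2\Big)_++C\sqrt{\frac{d\log(2T)}{bt}}.$$

*The constant $C$ is absolute. In particular, it does not depend on the number of labels.*

With $b=2\rho$, the algorithm uses at most $2\rho T$ labels in expectation. Its expected number of mistakes exceeds that of the best pair of request rate at most $\rho$ by $\tilde O(\sqrt{dT/\rho})$.

Two observations drive the proof. First, raising the trimming level from $s$ to $g/2$ reduces the hinge loss by enough to pay for the extra requests. Labels in regions of disagreement are therefore free. Second, the barrier in $J$ keeps $s+g$ large wherever a good competitor differs from the current ensemble. Such competitors are therefore estimated with low variance. Appendix B proves both theorems.

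## 6 Investigation of Specific Systems

We now evaluate the frontier. The proofs are in Appendix C.

**Proposition 2.** *Formula (1) holds for the pair system whenever $0<\rho<\frac12$, $0\le e\le\frac12-\rho$ and $b\in[0,1]$.*

In terms of conditional loss, put $e=(1-\rho)\eta$. The ratio $\Phi/(1-b)$ is nonincreasing up to $b=2\rho$ and then remains at $\eta(1-\rho)/(1-2\rho)$. DPL-Trim with $b=2\rho$ attains this value, and no larger budget improves it in the worst case.

For any system, define the *budget factor*

$$\kappa(S)=\inf\big\{\kappa\ge0:\ \mathrm{loss}(\nu)\ge V(\nu)\,(1-\kappa\,\mathrm{req}(\nu))\ \text{ for all simple blind }\nu\big\},\tag3$$

with $\inf\emptyset=\infty$.

**Theorem 5.** *The inequality $\Phi(e,\rho,\kappa\rho)\le e$ holds for all feasible $(e,\rho)$ if and only if $\kappa\ge\kappa(S)$. The budget factor takes the following values.*

| | System | $\kappa(S)$ |
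|---|---|---|
| (a) | One component, such as a margin rule, with any loss | at most $1$ |
| (b) | Predictor and requester, with $K$ labels and any loss | at most $K$ |
| (c) | Predictor of a list of $m<K$ labels and requester, with loss $\mathbf 1[y\notin\text{list}]$ | $m+1$ |
| (d) | $k\ge2$ binary classifiers that predict when unanimous and otherwise request | $k-1$ |
| (e) | A router that selects one of two binary classifiers | $\infty$ |

*Rows (d) and (e) use misclassification loss.*

By Theorems 1 and 3, $\kappa(S)$ is exactly the increase in review budget needed to match joint training with separate oracles. With a smaller factor, some instance requires exponentially many calls.

## 7 Conclusion

We characterized what separate training can guarantee in dual purpose learning, for every finite wiring, loss and budget. For the predictor–requester pair, we attained the frontier online at the optimal rate, up to a logarithmic factor.

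Our learners use randomized ensembles, and the lower bounds do not exclude methods that exploit the internal structure of particular classes. The constant $C_S$ can grow quickly with the number of components. It remains open which other systems admit the round-by-round rate of Theorem 4.

## A Lower Bound Proofs

*Proof of Proposition 1.* Since $L\le1$, replacing a request by a prediction costs at most one. Therefore, over rules that see only $c$,

$$\mathrm{Chow}_b=\min_\pi\{\mathrm{loss}+(\mathrm{req}-b)_+\}=\min_\pi\max_{\gamma\in[0,1]}\{\mathrm{loss}+\gamma(\mathrm{req}-b)\}.$$

The minimax theorem gives the stated formula.

Fix a blind law and its maximizing $\gamma$. The vector $(\mathrm{loss},\mathrm{req},\mathbb E\min(V_c,\gamma))\in\mathbb R^3$ is an average over contexts. By Carathéodory's theorem, a mixture of at most four of these contexts has the same vector, and hence no smaller $\mathrm{Chow}_b$.

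Blind laws on four contexts form a compact set, because conditional independence is expressed by polynomial equations. On this set $\mathrm{loss}$, $\mathrm{req}$ and $\mathrm{Chow}_b$ are continuous, so the supremum is attained. For the last claim, take a convergent subsequence of maximizers as $\epsilon\downarrow0$, and use that $\Phi$ is nondecreasing in $(e,\rho)$. ∎

**Lemma 1.** *Let $\mathcal G_1,\dots,\mathcal G_k$ be random nonempty sets of functions on a finite domain. Suppose each $\mathcal G_i$ is individually independent of a random variable $\theta$, and that the data are generated from $\theta$ and fresh randomness. Let $\mathcal H_i$ be the union of $\mathcal G_i$ and $N-1\ge1$ copies of it, called decoys, drawn independently of each other and of everything else. With probability at least $1-kQ/N$, a learner making at most $Q$ calls behaves exactly as it would if the classes contained only the decoys.*

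*Proof.* Fix a common realization of all sets, data and internal coins. For $I\subset[k]$, let run $I$ be the execution in which $\mathcal G_i$ is included in class $i$ exactly when $i\in I$.

In run $\{i\}$, the $N$ sets forming class $i$ are i.i.d. and independent of everything else used in that run. Call one of them *exposed* if some answer of oracle $i$ belongs to it and to none of the other $N-1$ sets. At most $Q$ sets are exposed, and permuting the sets does not change the run. Hence $\mathcal G_i$ is exposed with probability at most $Q/N$.

If $\mathcal G_i$ is not exposed, every answer in run $\{i\}$ lies in a decoy, so it remains the answer when $\mathcal G_i$ is removed. By induction over calls, run $\{i\}$ then equals run $\emptyset$. Suppose this holds for all $i$. Then no answer in run $\emptyset$ changes when the queried class is given its set $\mathcal G_i$. A second induction shows that run $[k]$ equals run $\emptyset$. A union bound finishes the proof. ∎

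We call run $\emptyset$ the *simulated learner*. It learns about $\theta$ only through the data.

*Proof of Theorem 1.* Let $\nu$ attain $\Phi(e,\rho,b)$. The domain consists of points $x=(c,j)$, with $c$ a context and $j\in[M]$. Independently for each point, draw $(a_1(x),\dots,a_k(x),y(x))$ from $\nu(\cdot\mid c)$.

Let $\theta$ be the table $y(\cdot)$ and let $\mathcal G_i=\{a_i(\cdot)\}$. Since $\nu$ is blind, each $\mathcal G_i$ is independent of $\theta$. Form the classes of Lemma 1 with $N=2^d$. Let $\mathcal D_0$ draw $c$ from $\nu$, draw $j$ uniformly, and assign the label $y(c,j)$.

To make the constraints hold exactly, we reweight $\mathcal D_0$. Let $\mathcal D$ spread each probability $\nu(a,y,c)$ uniformly over the points of context $c$ with values $(a,y)$. Under $\mathcal D$, the planted tuple has loss $\mathrm{loss}(\nu)$ and request rate $\mathrm{req}(\nu)$. If some value in the support of $\nu$ occurs at no point, use instead any fixed instance realizing $\nu$.

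As $M\to\infty$, both the probability of this exception and the expected total variation distance between $\mathcal D$ and $\mathcal D_0$ tend to zero. Under $\mathcal D_0$, the test point repeats a training point with probability at most $T/M$.

Now run the simulated learner on $\mathcal D_0$, redrawing the test label from $\nu(y\mid c)$ if the test point is a repeat. By Lemma 1 and the preceding paragraph, for large $M$ this experiment can be coupled to agree with the real one except with probability $\delta=(k+1)2^{-d/2}$.

In this experiment the decision is independent of the test label given $c$, and it is a request with probability at most $b+\delta$. Its expected loss is therefore at least $\mathrm{Chow}_{b+\delta}(\nu)\ge\Phi(e,\rho,b)-\delta$. The real expected loss is smaller by at most $\delta$. ∎

*Proof of Theorem 2.* The domain has two parts. The first is $[M]\times\{0,1\}$, uniform with total mass $2\rho$. Draw independent fair bits $y_i,h_i$ for $i\in[M]$. Give $(i,j)$ the label $y_i$, and set

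$$h^*(i,j)=h_i\oplus j,\qquad r^*(i,j)=h_i\oplus j\oplus y_i.$$

The second part is $[d]$, uniform with total mass $1-2\rho$. Draw $\tau\in\{\pm1\}^d$ uniformly, and set

$$\mathbb P[y=1\mid j]=\frac{1+\gamma\tau_j}2,\qquad \gamma=\frac15\min\Big\{1,\sqrt{\frac d{\rho t}}\Big\}.$$

Let $\mathcal G_1$ contain all $2^d$ extensions of $h^*$ to the second part, and let $\mathcal G_2$ contain $r^*$ extended by zero. Each is independent of $\theta=((y_i)_i,\tau)$. Form the classes of Lemma 1 with $N=2^d$.

Every requester has rate exactly $\rho$ and vanishes on the second part. The planted pair makes no mistakes on the first part. Hence $(1-\rho)\eta_\rho=(1-2\rho)(1-\gamma)/2$.

The simulated learner differs from the real one with probability at most $2^{1-d/2}\le\rho$. It therefore makes at most $3\rho t$ requests in expectation before round $t$. Let $N_j$ count those at point $j$ of the second part. By the chain rule, the KL divergence between its transcripts under $\tau$ and under $\tau$ with coordinate $j$ flipped is

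$$\mathbb E_\tau[N_j]\,\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2\,\mathbb E_\tau[N_j].$$

By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $j$ and $\tau$, is at most $\sqrt{6\gamma^2\rho t/d}\le\frac12$.

Replace a request in round $t$ by a fair guess. On the second part, the simulated learner then differs from the Bayes label with probability at least $\frac14$. On the first part, it errs with probability $\frac12$ unless the index $i$ has appeared before. Its error is thus at least

$$\rho-\frac tM+(1-2\rho)\Big(\frac{1-\gamma}2+\frac\gamma4\Big)\ge\rho-\frac tM+(1-\rho)\eta_\rho+\frac\gamma8.$$

For the real learner, the guesses add at most $\rho$ to the mistake probability. Taking $M\ge t2^{d/2}$ and accounting for the simulation error proves the claim. ∎

## B Proofs of Generalization and Label Complexity Guarantees

### B.1 Proof of Theorem 3

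Constants in this subsection may depend on $S$. By a Chernoff bound, with probability at least $1-\delta/3$ each half contains $n\ge bT/5$ i.i.d. labeled examples.

**Step 1: the relaxation can be learned.** The function $\Lambda_{\alpha,\beta}(u,y)$ is the value of a feasible, bounded linear program. Its constraint matrix is fixed, its right-hand side is $u$, and its costs lie in $[0,\alpha+\beta]$. Delete the redundant constraints and maximize over the basic feasible solutions of the dual. This gives

$$\Lambda_{\alpha,\beta}(u,y)=\max_{j\le J_0}\sum_{i=1}^k\langle v_{j,y,i},u_i\rangle,\qquad J_0=O(1),\quad\|v_{j,y,i}\|_\infty=O(\alpha+\beta).$$

The Rademacher complexity of pointwise maxima from several classes is at most the sum of their complexities [Mohri et al., 2018, Lemma 9.1]. It is also subadditive and unchanged by taking convex hulls. Massart's lemma therefore bounds the complexity of $(x,y)\mapsto\Lambda_{\alpha,\beta}(u(x),y)$, over all ensembles, by $O\big((\alpha+\beta)\sqrt{d\log(n+1)/n}\big)$.

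Apply McDiarmid's inequality and a union bound over the $O(\epsilon^{-4})$ grid points. For large $C_S$, with probability at least $1-\delta/3$ all empirical means are accurate to $(\alpha+\beta)\epsilon/4$.

Fix a tuple with loss $e$ and request rate $\rho$. Its outputs are point masses, which have only one coupling. Hence

$$\mathbb E\,\Lambda_{\alpha,\beta}(u^{\alpha,\beta}(x),y)\le\alpha(e+\epsilon)+\beta(\rho+\epsilon).\tag4$$

To count calls when $\alpha+\beta>0$, replace the maximum over $j$ by a log-sum-exp whose temperature is a small constant times $(\alpha+\beta)\epsilon$. The resulting convex function has second derivative at most $\Gamma=O((\alpha+\beta)/\epsilon)$ along segments parametrized by $[0,1]$. Frank–Wolfe has error at most $2\Gamma/(m+2)$ after $m$ steps [Jaggi, 2013]. So $O(\epsilon^{-2})$ calls per grid point suffice.

**Step 2: rounding.** Let $\mathcal K_\gamma$ be the convex hull of the triples $(\mathrm{loss}(\nu),\mathrm{req}(\nu),\min(V(\nu),\gamma))$ over simple blind laws. This set is compact. For any $u$, the minimax theorem gives

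$$\min_q\max_y\{\mathbb E_{o\sim q}L_\gamma(o,y)-\Lambda_{\alpha,\beta}(u,y)\}=\max_p\big\{\min_o\mathbb E_{y\sim p}L_\gamma(o,y)-\mathbb E_{y\sim p}\Lambda_{\alpha,\beta}(u,y)\big\}.$$

Given $p$, draw $y\sim p$ and then draw $a$ from the optimal coupling for $y$. Each $a_i$ has law $u_i$ whatever the value of $y$, so this is a simple blind law. The right side is therefore at most the maximum of $v-\alpha e'-\beta\rho'$ over $(e',\rho',v)\in\mathcal K_\gamma$. With (4), the rule $\pi=\pi_{\alpha,\beta,\gamma}$ satisfies

$$\mathrm{loss}(\pi)+\gamma\,\mathrm{req}(\pi)\le\max_{\mathcal K_\gamma}\{v+\alpha(e+\epsilon-e')+\beta(\rho+\epsilon-\rho')\}.\tag5$$

**Step 3: choosing the multipliers.** By the minimax theorem, the minimum of the right side of (5) over real $\alpha,\beta\ge0$ with $\alpha+\beta\le1/\epsilon$ equals

$$\max_{\mathcal K_\gamma}\Big\{v-\frac1\epsilon\max(0,\ e'-e-\epsilon,\ \rho'-\rho-\epsilon)\Big\}.$$

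Put $\Phi'=\Phi(e+2\epsilon,\rho+2\epsilon,b)\ge0$. If $e'>e+2\epsilon$ or $\rho'>\rho+2\epsilon$, the expression in braces is negative. Otherwise, view $(e',\rho',v)$ as a mixture of simple laws, with the mixture index as context. Proposition 1 then gives $v\le\Phi'+\gamma b$.

Rounding $\alpha$ and $\beta$ down to the grid raises the right side of (5) by at most $2\epsilon$. Rounding $\gamma$ changes $\gamma(\mathrm{req}-b)$ by at most $\epsilon$. So for every $\gamma\in[0,1]$, one of the constructed rules has

$$\mathrm{loss}+\gamma(\mathrm{req}-b)\le\Phi'+3\epsilon.$$

**Step 4: meeting the budget.** By the minimax theorem, some mixture of the constructed rules has $\mathrm{loss}+(\mathrm{req}-b)_+\le\Phi'+3\epsilon$.

By Hoeffding's inequality, with probability at least $1-\delta/3$ the second half estimates the loss and request rate of all $O(\epsilon^{-5})$ rules, and hence of all mixtures, to within $\epsilon$. The selected mixture then has empirical objective at most $\Phi'+5\epsilon$.

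The last step of the algorithm makes the request rate at most $b$. It removes request mass at most $(\widehat{\mathrm{req}}+\epsilon-b)_+$. The returned rule thus has loss at most

$$\widehat{\mathrm{loss}}+\epsilon+(\widehat{\mathrm{req}}+\epsilon-b)_+\le\Phi'+7\epsilon.\qquad∎$$

### B.2 Proof of Theorem 4

**Lemma 2.** *Trimming $u$ at level $\sigma\ge0$ requests with probability at most $2\sigma$. On label $y$, it makes a mistake with probability at most $(1-u_y-\sigma)_+$.*

*Proof.* The first claim is immediate. Let $l$ and $l'$ be the masses of the labels below and above $y$. A mistake requires $\xi\in[\sigma,l]$ or $\xi\in[1-l',1-\sigma]$. This has probability at most $(l-\sigma)_++(l'-\sigma)_+\le(l+l'-\sigma)_+$. ∎

**Lemma 3.** *Given $z_m$, each round of epoch $m$ has request probability at most $b$ and mistake probability at most $G(z_m)+2\lambda_m$.*

*Proof.* Drop the index $m$. Given $z$, the points of $\mathcal C$ and the current $x$ are i.i.d. By exchangeability, $\mathbb E\sigma=\mathbb E\min(\bar\ell,b/2)\le b/2$, which bounds the request probability. The standard deviation of $\bar\ell$ is at most $1/(2\sqrt{|\mathcal C|+1})\le\lambda$, so

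$$\mathbb E[\ell(x)-\sigma]=\mathbb E(\bar\ell-b/2)_+\le(\mathbb E\ell-b/2)_++\lambda.$$

Write $\ell=\lambda+s+f$, where $f=(g/2-s)_+$. For every $y$ we have $g\le1-u_y^2\le2(1-u_y)$. It follows that $(\mu_z-f)_+=(\mu_z)_+-f$. By Lemma 2, the mistake probability is at most

$$\mathbb E(1-u_y-\ell)_++\mathbb E[\ell-\sigma]\le\big(\mathbb E(\mu_z)_+-\mathbb Ef\big)+\big((\mathbb Es-b/2)_++\mathbb Ef+2\lambda\big).\qquad∎$$

It remains to show that $z_m$ nearly minimizes $G$. Below, $P$ denotes a population mean and $\varepsilon_i$ are independent random signs. We use the standard fact that $\mathbb E\max_{j\le N}Z_j\le(\log N)/\theta$ whenever $\mathbb Ee^{\theta Z_j}\le1$ for all $j$.

**Lemma 4.** *Suppose a class of $[0,M]$-valued functions has at most $e^{D'}$ restrictions to any $2n$ points. Then $\mathbb E\sup_f(Pf-2P_nf)$ and $\mathbb E\sup_f(P_nf-2Pf)$ are both at most $3MD'/n$.*

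*Proof.* Let $f_i$ and $f_i'$ be the values of $f$ on two independent samples. By Jensen's inequality and symmetrization, both quantities are at most

$$\frac1n\,\mathbb E\sup_f\sum_i\Big[\frac32\varepsilon_i(f_i'-f_i)-\frac12(f_i'+f_i)\Big].$$

Condition on the samples. Since $(f_i'-f_i)^2\le M(f_i'+f_i)$, each sum has exponential moment at most one at $\theta=4/(9M)$. The maximal inequality gives the claim. ∎

Fix a completed epoch $m$ and condition on $z_m$. Write $n=n_m$ and $\lambda=\lambda_m$, so that $D/n\le b\lambda^2$. The training triples $(x_i,y_i,W_i)$ are i.i.d., with

$$\mathbb E[W\mid x,y]=1,\qquad\mathbb E[W^2\mid x,y]=\frac2{bw_m(x)},\qquad W\le\frac2{b\lambda}.$$

For $z=(u,s)$, define

$$\hat G(z)=P_n[W(\mu_z)_+]+(P_ns-b/2)_+,\qquad U_m(z)=P\,\frac{s+2(1-\langle u,u_m\rangle)}{w_m},$$

$$E(z)=\hat G(z)-G(z)-(P_n-P)[W(\mu_{z_m})_+].$$

The function $U_m$ is nonnegative and affine. It controls the variance of comparing $z$ with $z_m$.

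**Lemma 5.** *Let $X^\pm=\sup_z\{\pm E(z)-\lambda U_m(z)/40\}$. Then $\mathbb EX^\pm\le C_1\lambda$ for an absolute constant $C_1$.*

*Proof.* The budget term contributes at most $\sup_{r\in\mathcal R}|P_nr-Pr|$ to $|E(z)|$. By symmetrization and Massart's lemma, its mean is at most $4\sqrt{D/n}\le4\lambda$. The rest of $E(z)$ is

$$(P_n-P)\big[W\big((\mu_z)_+-(\mu_{z_m})_+\big)\big].$$

We use contraction with an offset [Meir and Zhang, 2003, Lemma 5]. It states that if $|f_i(z)-f_i(z')|\le|\tilde f_i(z)-\tilde f_i(z')|$ for all $i,z,z'$, then for any function $F$,

$$\mathbb E\sup_z\Big\{F(z)+\sum_i\varepsilon_if_i(z)\Big\}\le\mathbb E\sup_z\Big\{F(z)+\sum_i\varepsilon_i\tilde f_i(z)\Big\}.$$

Put $\zeta_z=W(\mu_z-\mu_{z_m})$. Symmetrization followed by contraction gives

$$\mathbb EX^\pm\le4\lambda+2\,\mathbb E\sup_z\Big\{\frac1n\sum_i\varepsilon_i\zeta_{z,i}-\frac\lambda{80}U_m(z)\Big\}.$$

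The expression in braces is affine in $z$. We may therefore restrict to pure pairs $z=(h,r)$, which have at most $e^D$ restrictions to $2n$ points. For such a pair,

$$|\mu_z-\mu_{z_m}|\le\min\{2,\ 1-\langle u,u_m\rangle+r+s_m\}.$$

Since $s_m/w_m\le3$, it follows that

$$P\zeta_z^2\le\frac4b\,(U_m(z)+3),\qquad\zeta_z^2\le\frac{16}{(b\lambda)^2}.$$

With $\theta=b\lambda/640$, split the expression in braces as

$$\frac1n\sum_i(\varepsilon_i\zeta_{z,i}-\theta\zeta_{z,i}^2)\ +\ \theta(P_n\zeta_z^2-2P\zeta_z^2)\ +\ \Big(2\theta P\zeta_z^2-\frac\lambda{80}U_m(z)\Big).$$

Given the data, the sum in the first term has exponential moment at most one at $2\theta$. The expected supremum of that term is thus at most $D/(2\theta n)\le320\lambda$. By Lemma 4, that of the second term is at most $48\theta D/(b^2\lambda^2n)\le\lambda$. The third term is at most $3\lambda/80$. ∎

Let $\hat U_{m+1}$ denote $U_{m+1}$ with $P$ replaced by the empirical mean $P_n$ of epoch $m$.

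**Lemma 6.** *Let $Y=\sup_z\{U_{m+1}(z)-4\hat U_{m+1}(z)\}$. Then $\mathbb EY\le72$.*

*Proof.* Let $\mathcal E$ consist of $\mathcal R\cup\{1\}$ and all functions $\mathbf 1[h\ne h']$ with $h,h'\in\mathcal H$. It contains $0$ and has at most $e^D$ restrictions to $2n$ points.

Put $N=1/\lambda_{m+1}$. Let $Z$ be the supremum of $Pf-2P_nf$ over the functions

$$f=\frac{N\chi_0}{1+\chi_1+\dots+\chi_N},\qquad\chi_0,\dots,\chi_N\in\mathcal E.$$

Lemma 4 gives $\mathbb EZ\le3N(N+1)D/n\le24$.

For any $p\in\operatorname{conv}\mathcal E$, draw $\chi_1,\dots,\chi_N$ independently from a mixture representing $p$. At each $x$, their sum $B$ is binomial with parameters $N$ and $p(x)$. Jensen's inequality and the bound $\mathbb E[1/(1+B)]\le1/((N+1)p)$ give

$$\frac1{\lambda_{m+1}+p}\le\mathbb E\frac N{1+B}\le\min\Big(N,\frac1p\Big)\le\frac2{\lambda_{m+1}+p}.$$

Average $Pf\le2P_nf+Z$ over these draws, and then over $\chi_0$. Simultaneously for all $p,p_0\in\operatorname{conv}\mathcal E$, we get

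$$P\frac{p_0}{\lambda_{m+1}+p}\le4P_n\frac{p_0}{\lambda_{m+1}+p}+Z.$$

Both $p=(s_{m+1}+g_{m+1})/3$ and $p_0=(s+2(1-\langle u,u_{m+1}\rangle))/3$ lie in $\operatorname{conv}\mathcal E$. Hence $Y\le3Z$. ∎

**Lemma 7.** *Condition (2) can be met with $O(n_m^3)$ oracle calls. It implies that, for all $z$,*

$$\hat G(z_{m+1})+\lambda_{m+1}\hat U_{m+1}(z)\le\hat G(z)+8\lambda_{m+1}.$$

*Proof.* Write $\lambda'=\lambda_{m+1}$. We have $v_+\le\psi(v)\le v_++\omega/2$, $0\le\psi''\le1/(2\omega)$ and $W\le1/(b\lambda')$. The first two terms of $J$ therefore form a convex function lying between $\hat G$ and $\hat G+\lambda'$.

The derivative of $s+g$ at $z_{m+1}$ in the direction $z-z_{m+1}$ is

$$s+2(1-\langle u,u_{m+1}\rangle)-(s_{m+1}+2g_{m+1}),$$

and $s_{m+1}+2g_{m+1}\le6w_{m+1}$. So the last term of $J$ has directional derivative at most $-\lambda'(\hat U_{m+1}(z)-6)$. Combining this with (2) and convexity proves the inequality.

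Along any segment parametrized by $[0,1]$, we have $|\mu_z'|\le2$, $|(s+g)'|\le3$ and $|(s+g)''|\le4$. Hence $J''\le\Gamma=10/(b^2\lambda'^3)$. Two oracle calls minimize the linearization of $J$ and so test (2). If the test fails, a step of length $\lambda'/\Gamma$ toward the minimizer decreases $J$ by at least $\lambda'^2/(2\Gamma)$. The range of $J$ has length $O(1/(b\lambda'))$, so there are $O(b^{-3}\lambda'^{-6})=O(n_m^3)$ steps. ∎

*Proof of Theorem 4.* Lemma 3 bounds the request probability. Summing Lemma 7 over completed epochs bounds the number of calls.

Let $\Delta(z)=G(z)-\inf G$, and define

$$\Psi_m=\sup_z\Big\{\Delta(z_m)+\frac{\lambda_m}4U_m(z)-2\Delta(z)\Big\}.$$

Then $\Psi_0\le3$ and $\Psi_m\ge\Delta(z_m)\ge0$. Moreover, every $z$ satisfies

$$\frac{\lambda_m}{40}U_m(z)\le\frac{\Psi_m}{10}+\frac{\Delta(z)}5.$$

By Lemma 7 and the definition of $X^\pm$,

$$\begin{aligned}\Delta(z_{m+1})+\lambda_{m+1}\hat U_{m+1}(z)&\le\Delta(z)+E(z)-E(z_{m+1})+8\lambda_{m+1}\\&\le\frac65\Delta(z)+\frac15\Delta(z_{m+1})+\frac15\Psi_m+X^++X^-+8\lambda_{m+1}.\end{aligned}$$

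Substitute $\hat U_{m+1}\ge(U_{m+1}-Y)/4$, move $\Delta(z_{m+1})/5$ to the left, and multiply by $5/4$. Since $U_{m+1}$ and $\Delta$ are nonnegative, this yields

$$\Psi_{m+1}\le\frac14\Psi_m+\frac54\Big(X^++X^-+8\lambda_{m+1}+\frac{\lambda_{m+1}}4Y\Big).$$

By Lemmas 5 and 6,

$$\frac{\mathbb E\Psi_{m+1}}{\lambda_{m+1}}\le\frac12\,\frac{\mathbb E\Psi_m}{\lambda_m}+O(1).$$

Thus $\mathbb E\Delta(z_m)\le\mathbb E\Psi_m=O(\lambda_m)$. A round $t$ of epoch $m$ has $t\le3n_04^m$. Lemma 3 therefore bounds its mistake probability by $\inf G+O(\sqrt{D/(bt)})$.

Finally, take any pair $(h,r)$ with $\mathbb Er=\rho'\le\rho$. Let

$$s=1-\frac{1-\rho}{1-\rho'}(1-r),$$

a convex combination of $r$ and $1$ with $\mathbb Es=\rho$. Then

$$G(h,s)=(1-\rho)\,\mathbb P[h(x)\ne y\mid r(x)=0]+(\rho-b/2)_+.$$

Taking the infimum over such pairs completes the proof. ∎

## C Proofs for Specific Systems

*Proof of Proposition 2.* For the lower bound, use two contexts. In the first, of probability $2\rho$, let $y$ and $h$ be independent fair bits and let $r=\mathbf 1[h\ne y]$. In the second, let $h=r=0$ and $\mathbb P[y=1]=e/(1-2\rho)\le\frac12$. This law is blind, with loss $e$ and request rate $\rho$. The best rule spends its budget on the first context before the second, which gives the right side of (1).

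For the upper bound, take any admissible blind law. In each context, let $u$ be the law of $h$ and let $s=\mathbb P[r=1\mid c]$. Blindness gives

$$\mathbb P[h\ne y,\ r=0\mid y,c]\ge(1-u_y-s)_+.$$

If $b\le2\rho$, trim $u$ at level $sb/(2\rho)$. By Lemma 2, the request rate is at most $b$ and the loss is at most $e+(1-b/(2\rho))\rho$.

If $b\ge2\rho$, start from the rule for $b=2\rho$ and add requests until its rate is exactly $2\rho$. Then request on a random fraction $(b-2\rho)/(1-2\rho)$ of the remaining inputs. The loss is at most $e(1-b)/(1-2\rho)$. ∎

*Proof of Theorem 5.* Suppose $\kappa\ge\kappa(S)$. Given a blind law, request in context $c$ with probability $\min\{1,\kappa\,\mathbb P[\phi(a)=\bot\mid c]\}$, and otherwise make the best prediction given $c$. This rule has request rate at most $\kappa\rho$, and by (3) its loss is at most $e$.

If $\kappa<\kappa(S)$, some simple blind law violates the inequality in (3). With $e$ and $\rho$ its loss and request rate, $\Phi(e,\rho,\kappa\rho)\ge V(\nu)(1-\kappa\rho)>e$.

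For the table, fix a simple blind law with label probabilities $p_y$, and write $V=V(\nu)$. In (b) and (c), let $s=\mathbb P[r=1]$.

**(a)** The single output is independent of $y$, so $\mathrm{loss}\ge V(1-\mathrm{req})$.

**(b)** For $p_y>0$, put $f(y)=V/p_y$. Then

$$L(h,y)(1-r)\ge\min\{L(h,y),f(y)\}-f(y)r.$$

Given $h$, the first term has mean $\sum_y\min\{p_yL(h,y),V\}\ge V$. The subtracted term has mean at most $KVs$.

**(c)** Order the labels so that $p_1\ge p_2\ge\cdots$. Put $\tau=p_{m+1}$, so that $\tau\le V=\sum_{y>m}p_y$. Let $u_y$ be the probability that the list contains label $y$, so that $\sum_yu_y=m$. Since $\sum_y\min(p_y,\tau)=m\tau+V$,

$$\begin{aligned}\mathrm{loss}&\ge\sum_yp_y(1-u_y-s)_+\ge\sum_y\min(p_y,\tau)(1-u_y-s)\\&\ge(1-s)(m\tau+V)-m\tau\ \ge\ V\big(1-(m+1)s\big).\end{aligned}$$

For tightness, draw $y$ and $o$ independently and uniformly from $[m+1]$. Let the list be $[m+1]\setminus\{o\}$ and let $r=\mathbf 1[o=y]$. This law is blind, with $V>0$, loss zero and request rate $1/(m+1)$.

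**(d)** By symmetry, assume $0<p_1=V\le p_0$. Given label $y$, let $e_y$ be the probability of a unanimous wrong vote and $\rho_y$ the probability of a split vote.

The expected fraction of votes for $1$ is the same under both labels. It is at least $1-e_1-(1-1/k)\rho_1$ when $y=1$, and at most $e_0+(1-1/k)\rho_0$ when $y=0$. Hence

$$e_0+e_1+(1-1/k)(\rho_0+\rho_1)\ge1.\tag6$$

We must show that

$$(p_0/p_1)e_0+e_1+(k-1)(p_0\rho_0+p_1\rho_1)\ge1.$$

If $p_1\ge1/k$, this follows from (6) term by term. Otherwise, multiply (6) by $kp_0\ge1$ and subtract $(kp_0-1)(e_1+\rho_1)\le kp_0-1$. This gives

$$kp_0e_0+e_1+(k-1)p_0\rho_0+p_1\rho_1\ge1,$$

which suffices because $2\le k<1/p_1$.

For tightness, when $y=1$ let exactly one uniformly chosen member vote $1$. When $y=0$, with probability $1/(k-1)$ let exactly one uniformly chosen member vote $0$, and otherwise let all vote $0$. Each member votes $1$ with probability $1/k$ under both labels, so the law is blind. Its loss is zero, $V=p_1>0$, and its request rate tends to $1/(k-1)$ as $p_1\downarrow0$.

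**(e)** Let $y$ and $h_1$ be independent fair bits, let $h_2=1-h_1$, and let the router select the correct classifier. Each of the three outputs is independent of $y$. The loss and request rate are zero while $V=\frac12$, so no finite $\kappa$ satisfies (3). ∎
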